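# How Much Can a $k$-Level Judge Save? Sharp Asymptotic Limits for Distributional Treatment Effect Bands with Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated judge often grades on a few levels while the primary outcome is measured on a much finer scale. We ask how many outcome labels the best possible $k$-level judge can save when the goal is a uniform confidence band for a distribution or a distributional treatment effect (DTE). We work with continuous outcomes and first-order nonparametric asymptotics, measure a band by its largest half-width, and count any covariate information among the $k$ levels. For one distribution, no judge, missing-at-random labeling rule, and locally valid band can save more than an explicit factor $M_k$ of order $k/\log k$. At 95% confidence, $M_5<3.5$. Only grading by quantile bins with equal label shares reaches this factor, in the limit of a small labeled fraction. The same factor is exact for the DTE when the arms have equal distributions and the judge is blind to the arm. For any two arms, pooled quantile bins come within a factor of two of the least label cost. The proofs rest on a new Gaussian inequality: the supremum norm of a sum of independent, continuously time-changed Brownian bridges stochastically dominates the largest of their individual supremum norms.

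## 1 Introduction

When human ratings are expensive, an experimenter can have a language model grade every unit and send only a subsample to human raters. The two scales need not agree. Hirata et al. (2026) develop efficient uniform inference for DTEs in this setting, and one of their applications pairs a five-level judge with the much finer points scale of professional wine reviews. Their variance formula measures what a given judge contributes at a given threshold.

An experimenter who is still choosing a rubric faces a different question. If the judge is to report one of $k$ levels, how much could it possibly save? For a single threshold $y_0$ there is no limit, because the binary grade $\mathbf 1\{Y\le y_0\}$ makes labels unnecessary. For the mean of a uniform outcome, $k$ equal bins reduce the labeling variance by a factor $k^2$. A uniform band must also cover the thresholds that lie inside each level.

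Variance calculations do not settle this question. A judge that cuts the outcome into disjoint bins makes the errors in different bins independent, so the band has $k$ independent chances to fail. A noisy judge has overlapping levels. This adds variance but also correlates the errors, and correlation helps simultaneous coverage. The two covariance kernels are generally not ordered.

We show that, for continuous outcomes, overlap never pays. Theorem 1 gives the underlying inequality for Brownian bridges, with its equality cases. Theorem 2 deduces the exact asymptotic ceiling on label savings for one distribution, for every $k$ and every confidence level, and identifies the optimal judge and labeling rule. Theorem 3 gives the sharp range of the optimal cost for the DTE. Two further results show that an arm-dependent judge can beat every arm-blind one when $k$ is large, and that the ceilings persist approximately for outcomes with small atoms.

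## 2 Related Work

**Prediction-powered and surrogate-assisted inference.** Angelopoulos et al. (2023) and Kallus and Mao (2025) show how cheap predictions or surrogates sharpen inference from few labels. Fisch et al. (2024) and Mozer et al. (2026) add stratification, Chen et al. (2026) study efficient estimators for LLM judges, and Zrnic and Candès (2024) and Ma and Candès (2026) optimize labeling probabilities. We take the model, the efficient influence function, and the Gaussian-process limit from Hirata et al. (2026).

The closest ceiling on label savings is due to Dorner et al. (2025). For the mean of a binary score, they show that a judge no more accurate than the evaluated model saves at most a factor of two. Our ceiling places no restriction on accuracy. It comes from the number of levels and the requirement of simultaneous coverage.

**Stratification and distribution functions.** Classical optimal allocation and stratification minimize a variance (Neyman, 1934; Dalenius, 1950). The ceiling of Takahasi and Wakimoto (1968) for ranked set sampling also concerns a variance, and Cardot and Josserand (2011) give a variance-based allocation for sampled curves. Sums of independent bridges are known to arise as limits under stratified sampling (Breslow and Wellner, 2007). Bands for a given stratification or ranking are constructed by Saegusa (2021) and Dümbgen and Zamanzade (2020).

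Kiderlen and Pausinger (2021) ask which partition minimizes discrepancy when one point is drawn per stratum. They prove existence within regular classes of equal-volume partitions, and show that the two halves of an interval form the best two-set equal-volume partition for mean squared $L^2$ discrepancy. We know of no earlier result that identifies the optimal strata and allocation for the limiting law of the supremum error.

## 3 Observation Model and Estimand

Each unit gives a record $O=(X,W,S,R,RY)$, with covariates $X$, arm $W\in\{0,1\}$, judge score $S$, outcome $Y=Y(W)$, and label indicator $R$. The targets are $F_w(y)=P\{Y(w)\le y\}$ and $\Delta=F_1-F_0$ on the whole line. Write $\bar F=(F_0+F_1)/2$, $I_w=\mathbf 1\{W=w\}$, and $\|f\|=\sup_y|f(y)|$.

**Assumption 1 (Sampling, exchangeability, and labeling).** Records are i.i.d., $Y(w)\perp W\mid X$, and $R\perp Y\mid(X,W,S)$. The probabilities $\pi_w=P(W=w\mid X)$ and $\rho=P(R=1\mid X,W,S)$ are bounded away from zero.

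Let $\mu_w(y,X)$ and $\nu_w(y,X,S)$ be the CDFs of $Y$ in arm $w$ given $X$ and given $(X,S)$.

**Assumption 2 (At most $k$ levels).** For each arm there are CDFs $H_{w1},\dots,H_{wk}$ and weights $\theta_{wj}(X,S)\ge0$ summing to one such that $\nu_w(y,X,S)=\sum_j\theta_{wj}(X,S)H_{wj}(y)$.

The main example is the *$k$-cell case*, in which $(X,S)$ takes at most $k$ values and the $\theta_{wj}$ are their indicators. It includes a $k$-level judge without covariates. The assumption also allows continuous covariates and scores, provided they inform on $Y$ only through a latent grade with $k$ values.

**Assumption 3 (Continuous outcome).** $F_0$ and $F_1$ are continuous.

Hirata et al. (2026, Theorem 2 and its proof) show that the efficient influence function of $F_w(y)$ in the nonparametric model is
$$
\varphi_w(y)=\mu_w-F_w+\frac{I_w}{\pi_w}(\nu_w-\mu_w)+\frac{I_wR}{\pi_w\rho}\big(\mathbf 1\{Y\le y\}-\nu_w\big).\tag{1}
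$$
Let $\mathbb G_w$ and $\mathbb G$ be centered Gaussian processes with the covariances of $\varphi_w$ and $\varphi_1-\varphi_0$. Fix $\alpha\in(0,1)$, and let $q(\mathbb G)$ denote the $(1-\alpha)$-quantile of $\|\mathbb G\|$. With $r=P(R=1)$ and $r_w=P(W=w,R=1)$, define the *label costs*
$$
\mathcal C=r\,q(\mathbb G)^2,\qquad \mathcal C_w=r_w\,q(\mathbb G_w)^2 .
$$
Under the nuisance conditions of Hirata et al., their unstudentized band from $n$ units has asymptotic half-width $\sqrt{\mathcal C/(nr)}$. Half-width $h$ therefore takes about $\mathcal C/h^2$ labels. Those conditions hold in the $k$-cell case with known design probabilities and cellwise empirical CDFs. A standard minimax argument shows that no other band, of any shape, is cheaper.

**Proposition 1 (The cost applies to all locally valid bands).** *Let Assumption 1 hold. Suppose a sequence of bands for $\Delta$ has asymptotic coverage at least $1-\alpha$ under $dP_n=(1+g/\sqrt n)\,dP$ for every bounded mean-zero $g(O)$. If its largest half-width is at most $\{c+o_P(1)\}/\sqrt{nr}$, then $c^2\ge\mathcal C$. The same holds for $F_w$, with $r_w$ and $\mathcal C_w$.*

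## 4 Sums of Time-Changed Brownian Bridges

Define the population weight and the label share of each level by
$$
p_{wj}=\mathbb E[I_w\theta_{wj}/\pi_w],\qquad m_{wj}=\mathbb E[I_wR\,\theta_{wj}]/r .
$$
Levels with $p_{wj}=0$ are omitted from all sums. Then $F_w=\sum_jp_{wj}H_{wj}$ and $\sum_{w,j}m_{wj}=1$. For independent standard Brownian bridges $B_{wj}$, set
$$
\mathbb L=\sum_{w,j}\frac{p_{wj}}{\sqrt{m_{wj}}}\,B_{wj}\circ H_{wj},\qquad
\mathbb L_w=\sum_{j}\frac{p_{wj}}{\sqrt{m_{wj}\,r/r_w}}\,B_{wj}\circ H_{wj}.
$$
Put $\mathcal C^0=q(\mathbb L)^2$ and $\mathcal C^0_w=q(\mathbb L_w)^2$.

**Lemma 1 (Reduction to bridges).** *Under Assumptions 1–2, $P(\sqrt r\|\mathbb G\|\le c)\le P(\|\mathbb L\|\le c)$ for all $c>0$, so $\mathcal C\ge\mathcal C^0$. In the $k$-cell case with Assumption 3, replacing $\rho$ by $t\rho$ leaves $\mathbb L$ unchanged, and $\mathcal C\to\mathcal C^0$ as $t\downarrow0$. The same statements hold within each arm.*

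Thus $\mathcal C^0$ is the cost in the $k$-cell case when unlabeled units are plentiful. The limit $n\to\infty$ is always taken first.

Let $K(x)=P(\|B\|\le x)=\sum_{l\in\mathbb Z}(-1)^le^{-2l^2x^2}$ be Kolmogorov's distribution function.

**Theorem 1 (A sum of bridges dominates their maximum).** *Let $B_1,\dots,B_k$ be independent standard Brownian bridges, $H_1,\dots,H_k$ continuous CDFs, and $T_1,\dots,T_k>0$. For every $c>0$,*
$$
P\Big(\Big\|\sum_{j=1}^k\sqrt{T_j}\,B_j\circ H_j\Big\|\le c\Big)\le\prod_{j=1}^kK\big(c/\sqrt{T_j}\big).\tag{2}
$$
*For any given $c$, equality holds if and only if the intervals $J_j=\{y:0<H_j(y)<1\}$ are pairwise disjoint.*

The right side of (2) is $P(\max_j\sqrt{T_j}\|B_j\|\le c)$. Anderson's (1955) inequality gives (2) with the smallest factor in place of the product. Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) says that the sum exceeds $c$ with at least half the probability that the maximum does. Theorem 1 removes this factor of one half, which is what an exact optimum requires.

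The inequality does not follow from symmetry alone. For two independent standard normals, $P(|Z_1+Z_2|\le c)$ has order $c$ as $c\downarrow0$, whereas $P(\max_j|Z_j|\le c)$ has order $c^2$. Its one-sided version is also false: with $H_1=H_2$ and $T_1=T_2=1$, it would read $1-e^{-c^2}\le(1-e^{-2c^2})^2$.

The proof advances one bridge at a time. While bridge $j$ moves, the others shift the interval in which it must stay. We construct a time-dependent weighted $L^2$ norm in which the killed heat flow is a contraction for every shift, and which loses nothing for an unshifted bridge. Exponentially weighted $L^2$ estimates are a standard tool for heat kernels (Davies, 1987). The work lies in choosing the weight and proving that the potential it induces is monotone.

## 5 Uniform Inference and Label Savings

Define $\gamma_k$ and $M_k$ by
$$
K\big(\sqrt{k\gamma_k}\big)^k=1-\alpha,\qquad M_k=\gamma_1/\gamma_k .\tag{3}
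$$
The constant $\gamma_1$ is the cost of the Kolmogorov–Smirnov band, which uses no judge. Since $1-K(x)\sim2e^{-2x^2}$, we have $\gamma_k\sim(\log k)/(2k)$ and $M_k\sim2\gamma_1k/\log k$. Definition (3) also gives $\gamma_{2k}>\gamma_k/2$.

The *$k$ quantile bins* of a continuous CDF $F$ are the CDFs $\min\{1,(kF-j+1)_+\}$, $j=1,\dots,k$, listed in any order. They are the laws of $Y\sim F$ given the grade $\lceil kF(Y)\rceil$.

**Theorem 2 (Exact ceiling for one distribution).** *Under Assumptions 1–3, for every $c>0$,*
$$
P\big(\sqrt{r_w}\,\|\mathbb G_w\|\le c\big)\le P\big(\|\mathbb L_w\|\le c\big)\le K(c\sqrt k)^k .
$$
*Hence $\mathcal C_w\ge\mathcal C_w^0\ge\gamma_k$. Moreover, $\mathcal C^0_w=\gamma_k$ if and only if the $H_{wj}$ are the $k$ quantile bins of $F_w$ and the shares $m_{w1},\dots,m_{wk}$ are equal.*

By Lemma 1 and Proposition 1, $M_k$ is the exact supremum of the factor by which a $k$-level judge can reduce the number of labels. The same judge and labeling rule are optimal at every confidence level.

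For the DTE, call a judge *arm-blind* if $S\perp W\mid Y$. In an experiment without covariates, let $\mathcal C_k^*(F_0,F_1)$ be the infimum of $\mathcal C$ over arm-blind $k$-level judges and all labeling rules allowed by Assumption 1.

**Theorem 3 (Sharp limits for the DTE).** *Let Assumptions 1–3 hold.*

1. *Always $\mathcal C\ge\mathcal C^0\ge4\gamma_{2k}$.*
2. *Suppose the levels are shared, meaning $H_{0j}=H_{1j}$ for all $j$. Then $\mathcal C^0\ge4\gamma_k$. Equality holds if and only if these CDFs are the $k$ quantile bins of $\bar F$ and $m_{wj}=p_{wj}/2$ for all $w,j$.*
3. *Without covariates, the judge $S=\lceil k\bar F(Y)\rceil$ and the rule $\rho\propto1/\pi_W$ give $\mathcal C^0\le4\gamma_k$.*
4. *Consequently,*
$$
4\gamma_{2k}\le\mathcal C_k^*(F_0,F_1)\le4\gamma_k .
$$
*The upper bound is an equality when $F_0=F_1$. The lower bound is an equality when $\{0<F_0<1\}$ and $\{0<F_1<1\}$ are disjoint.*

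In the $k$-cell case, shared levels means classical surrogacy, $Y\perp W\mid(X,S)$. Taking $k=1$ in part 4 describes the experiment without a judge. The best arm-blind judge therefore saves exactly the factor $M_k$ when the arms have equal distributions, and no $k$-level judge saves more than $M_{2k}$ for any pair of arms. Since $\gamma_k<2\gamma_{2k}$, the design in part 3 is always within a factor of two of optimal.

**Judges that depend on the arm.** Arm-blindness cannot be dropped from the exact value in part 4. The labeling variance is largest in the middle of a bin and zero at its ends. Shifting one arm's cutpoints by half a level keeps the peaks of the two arms apart.

**Proposition 2 (Staggered cutpoints).** *Suppose there are no covariates and $F_0=F_1=F$ is continuous. For the $k$-level judge $S=\lceil(k-\tfrac12)F(Y)+W/2\rceil$ and the rule $\rho\propto1/\pi_W$,*
$$
\limsup_{k\to\infty}\ \mathcal C^0/(4\gamma_k)\le3/4 .
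$$

**Ordinal outcomes on a fine scale.** If $Y$ takes at most $k$ values, a judge can report it exactly and there is no ceiling. When the atoms are small, the ceilings hold up to an error that is uniform over judges and labeling rules.

**Proposition 3 (Small atoms).** *Let Assumptions 1–2 hold, let $0<\delta<1/2$, and put $\eta=\sqrt{2\delta\log(1/\delta)}$. If no atom of $F_w$ exceeds $\delta$, then for all $c>0$,*
$$
P\big(\sqrt{r_w}\|\mathbb G_w\|\le c\big)\le K\big(\sqrt k\,(c+\eta)\big)^k+2\delta .
$$
*If no atom of $\bar F$ exceeds $\delta$, the same bound holds for $P(\sqrt r\|\mathbb G\|\le2c)$ with $2k$ in place of $k$, and with $k$ itself when the levels are shared.*

## 6 Numerical Values

Table 1 evaluates (3) at 95% confidence.

| Levels $k$ | $\gamma_k$ | Saving $M_k$ | Labels: equal arms, best arm-blind judge | Labels: floor for any arms and judge |
|---:|---:|---:|---:|---:|
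| 1 | 1.844 | 1.00 | 2951 | 1748 |
| 2 | 1.092 | 1.69 | 1748 | 1011 |
| 3 | 0.795 | 2.32 | 1272 | 728 |
| 5 | 0.528 | 3.49 | 844 | 477 |
| 10 | 0.298 | 6.18 | 477 | 266 |

*Table 1: Rounded constants for $\alpha=0.05$. The last two columns are the first-order label counts $4\gamma_k/h^2$ and $4\gamma_{2k}/h^2$ for a DTE band of half-width $h=0.05$.*

A perfect five-level judge divides the labels needed for the mean of a uniform outcome by 25. It divides those needed for a 95% band on the same outcome's distribution by less than 3.5.

## 7 Discussion and Limitations

The number of levels in a rubric limits what any improvement in the judge's accuracy can deliver for distributional inference. The limit does not depend on the continuous outcome distribution, so it can be used to check an annotation budget before data are collected.

The results are first-order asymptotic and concern the largest half-width. They do not address average width. Covariates that carry outcome information beyond $k$ latent levels fall outside Assumption 2, so Table 1 does not apply directly to the covariate-adjusted applications of Hirata et al. Proposition 1 requires validity in the nonparametric model, and an analyst willing to assume structure such as arm-blindness may do better. Finally, for a general fixed pair $(F_0,F_1)$, and for arm-dependent judges when $F_0=F_1$, we determine the optimal DTE cost only within a factor of two.

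## Appendix A Proofs

All Gaussian processes below have right-continuous paths, so their suprema are limits of maxima over finite grids. Write $\Sigma_H(y,y')=H(y\wedge y')-H(y)H(y')$ for the covariance of $B\circ H$, and $\succeq$ for the positive semidefinite order. We use three standard facts.

**(F1) Anderson's inequality.** If two centered Gaussian processes satisfy $\operatorname{Cov}\mathbb X\succeq\operatorname{Cov}\mathbb X'$, then $P(\|\mathbb X\|\le c)\le P(\|\mathbb X'\|\le c)$.

**(F2) Total covariance.** If $H=\sum_j\theta_jH_j$ is a mixture, then $\Sigma_H\succeq\sum_j\theta_j\Sigma_{H_j}$.

**(F3) Regular quantiles.** For a sum $\mathbb X$ as in Theorem 1, $c\mapsto P(\|\mathbb X\|\le c)$ is continuous and strictly increasing on $(0,\infty)$. Indeed, it is positive because each summand can be uniformly small, it stays below one and tends to one, and it is log-concave because Gaussian measures are.

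### A.1 The minimax bound and the reduction to bridges

**Proof of Proposition 1.** Let $\widetilde\Delta_n$ be the midpoint of the band, $\Delta_n$ the target under $P_n$, $\mathcal Y$ a finite grid, and $c'>c$. Contiguity transfers the width bound to $P_n$. Hence, for every bounded score $g$,
$$
\limsup_nP_n\Big(\sqrt{nr}\,\max_{\mathcal Y}|\widetilde\Delta_n-\Delta_n|>c'\Big)\le\alpha .
$$
Bounded scores form a linear tangent set containing the efficient influence function. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) states that, for subconvex loss, the supremum over finite sets of scores of the lower limit of the maximal risk is at least the risk of the efficient Gaussian limit. Applied to the indicator loss above, it gives $P(\sqrt r\max_{\mathcal Y}|\mathbb G|>c')\le\alpha$. Let $\mathcal Y$ increase to the rationals and then let $c'\downarrow c$. The argument for $F_w$ is identical. ∎

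**Proof of Lemma 1.** The last term of (1) has mean zero given $(X,W,S,R)$ and vanishes outside arm $w$. Therefore
$$
\operatorname{Cov}\mathbb G=\operatorname{Cov}\mathbb H+\sum_w\mathbb E\Big[\frac{I_w}{\pi_w^2\rho}\Sigma_{\nu_w}\Big],
$$
where the Gaussian process $\mathbb H$ accounts for the other terms and does not depend on $\rho$. By (F2), $\Sigma_{\nu_w}\succeq\sum_j\theta_{wj}\Sigma_{H_{wj}}$. By Cauchy–Schwarz,
$$
p_{wj}^2\le\mathbb E\Big[\frac{I_w\theta_{wj}}{\pi_w^2\rho}\Big]\,\mathbb E[I_w\rho\,\theta_{wj}]=\mathbb E\Big[\frac{I_w\theta_{wj}}{\pi_w^2\rho}\Big]\,r\,m_{wj}.
$$
So $r\operatorname{Cov}\mathbb G\succeq\operatorname{Cov}\mathbb L$, and (F1) applies.

In the $k$-cell case both inequalities are equalities. Then $\sqrt r\,\mathbb G$ has the law of $\mathbb L+\sqrt r\,\mathbb H$, with $\mathbb H$ independent of $\mathbb L$ and almost surely bounded. Scaling $\rho$ changes only $r$, and (F3) gives convergence of the quantiles. The single-arm statements follow in the same way. ∎

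### A.2 The bridge inequality

We prove Theorem 1. Write $\mathbb X$ for the sum in (2). By scaling, take $c=\pi/2$, and put $D=(-c,c)$. Primes and dots denote derivatives in $x$ and $t$. In this subsection and the next, $n$ is a summation index.

**Step 0: the killed heat kernel.** Let $\phi_t$ be the $N(0,t)$ density, and let $\psi_t$ be the density at time $t$ of Brownian motion started at $0$ and killed on leaving $D$. Then $\dot\psi_t=\psi_t''/2$ on $D$ and $K(c/\sqrt T)=\psi_T(0)/\phi_T(0)$. Put $\zeta_l=x+(l+\frac12)\pi$. The eigenfunction expansion and the method of images, each followed by Jacobi's triple product, give for $x\in D$
$$
\psi_t(x)=\frac2\pi\sum_{n\ge1\text{ odd}}e^{-n^2t/2}\cos nx=C(t)\cos x\prod_{n\ge1}\Big(1+\frac{\cos^2x}{\sinh^2(2nt)}\Big),\tag{4}
$$
$$
\psi_t(x)=\sum_{l\in\mathbb Z}(-1)^l\phi_t(x+l\pi)=\phi_t(x)\prod_{n\ge1}\big(1-e^{-n\pi^2/t}\big)\prod_{l\in\mathbb Z}\big(1-e^{-\pi|\zeta_l|/t}\big),\tag{5}
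$$
where $C$ is smooth and positive. By (4), $\chi_t(x)=\log\{\psi_t(x)/\cos x\}$ extends to a smooth function on $(0,\infty)\times\mathbb R$ that is even in $x$. Its negative derivative is
$$
d_t(x):=-\chi_t'(x)=\sum_{n\ge1}\frac{\sin2x}{\cos^2x+\sinh^2(2nt)} .\tag{6}
$$
This is positive on $(0,c)$ and zero at $\pm c$.

**Step 1: two monotonicity properties.** We claim that, for each $x\in(0,c)$,
$$
t\mapsto\sqrt t\,d_t(x)\ \text{ is nonincreasing},\qquad t\mapsto d_t'(x)-1/t\ \text{ is nondecreasing}.\tag{7}
$$

For the first claim, Euler's product for the cosine gives
$$
\cos^2x+\sinh^2y=|\cos(x+\mathrm iy)|^2=\cos^2x\prod_{l\in\mathbb Z}(1+y^2/\zeta_l^2).
$$
The reciprocal of the product is $\mathbb Ee^{-y^2\Theta}$, where $\Theta=\sum_lE_l/\zeta_l^2$ and the $E_l$ are independent standard exponentials. So (6) becomes
$$
d_t(x)=2\tan x\;\mathbb E\,\omega(2t\sqrt\Theta),\qquad\omega(u)=\sum_{n\ge1}e^{-n^2u^2}.
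$$
It suffices to show that $\sqrt u\,\omega(u)$ is nonincreasing. For $u\ge1/2$ this holds term by term. For $u\le1/2$, Poisson summation gives
$$
2\sqrt u\,\omega(u)=\sqrt{\pi/u}\;\vartheta(u)-\sqrt u,\qquad\vartheta(u)=1+2\sum_{n\ge1}e^{-z_n},\quad z_n=\pi^2n^2/u^2 .
$$
Since $ze^{-z}\le1/z$, we have $u\,\partial_u\vartheta=4\sum_nz_ne^{-z_n}\le2u^2/3<\vartheta/2$. Thus $\vartheta(u)/\sqrt u$ decreases, which proves the first claim.

For the second claim, differentiate the logarithm of (5) twice:
$$
d_t'(x)+\sec^2x=-(\log\psi_t)''(x)=\frac1t+\sum_{l\in\mathbb Z}\frac1{\zeta_l^2}\Big(\frac{c|\zeta_l|/t}{\sinh(c|\zeta_l|/t)}\Big)^2 .
$$
Each summand increases with $t$, because $u/\sinh u$ decreases.

**Step 2: the weight and its potential.** Fix $T>0$. For $0<t<T$ and $x\in\mathbb R$, define
$$
\Phi_t(x)=\tfrac12(\chi_{T-t}-\chi_t)(|x|\wedge c),\qquad U_t=-\dot\Phi_t-\tfrac12(\Phi_t')^2 .
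$$
Thus $e^{2\Phi_t}=\psi_{T-t}/\psi_t$ on $D$, and $\Phi_{T-t}=-\Phi_t$. Because $d_t(c)=0$, $\Phi$ is continuously differentiable. The potential $U_t(x)$ is jointly continuous, even in $x$, and constant in $x$ for $|x|\ge c$.

Let $a\le b$ be the two numbers $t$ and $T-t$. On $D$,
$$
U_t=\tfrac12(\dot\chi_a+\dot\chi_b)-\tfrac18(d_a-d_b)^2 .\tag{8}
$$
On $(0,c)$, (7) gives $-\dot d_s\ge d_s/(2s)$ for $s=a,b$, as well as $d_a\ge d_b$ and $d_a'-d_b'\le1/a-1/b$. Therefore
$$
\begin{aligned}
U_t'&=-\tfrac12(\dot d_a+\dot d_b)-\tfrac14(d_a-d_b)(d_a'-d_b')\\
&\ge\frac{d_a}{4a}+\frac{d_b}{4b}-\frac{d_a-d_b}4\Big(\frac1a-\frac1b\Big)=\frac14\Big(\frac{d_a}b+\frac{d_b}a\Big)>0\qquad\text{on }(0,c).
\end{aligned}\tag{9}
$$

**Step 3: shifting the interval raises the lowest eigenvalue.** Put
$$
\mathcal E_t(g)=\int\big(\tfrac12g'^2+U_tg^2\big),\qquad\lambda_t(z)=\min\{\mathcal E_t(g):g\in H_0^1(D-z),\ \|g\|_2=1\}.
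$$
We show that $\lambda_t(0)=0$ and that $\lambda_t(z)>0$ for $z\ne0$.

The function $g_0=\sqrt{\psi_a\psi_b}=e^{(\chi_a+\chi_b)/2}\cos x$ is smooth on $\bar D$, positive on $D$, and zero at $\pm c$. The heat equation and (8) give
$$
\frac{g_0''}{g_0}=\frac12\Big(\frac{\psi_a''}{\psi_a}+\frac{\psi_b''}{\psi_b}\Big)-\frac14\Big(\frac{\psi_a'}{\psi_a}-\frac{\psi_b'}{\psi_b}\Big)^2=2U_t .
$$
A positive Dirichlet eigenfunction belongs to the lowest eigenvalue, which is simple. Hence $\lambda_t(0)=0$, and the minimizers are multiples of $g_0$.

Now let $z\ne0$, let $g$ attain $\lambda_t(z)$, and let $g^*\in H_0^1(D)$ be the symmetric decreasing rearrangement of $|g|$. Rearrangement preserves the $L^2$ norm, does not increase $\int g'^2$, and does not decrease $\int_{-u}^ug^2$ (Lieb and Loss, 2001, Theorem 3.4 and Lemma 7.17). Writing $U_t(x)=U_t(c)-\int_0^cU_t'(u)\mathbf 1\{|x|<u\}\,du$, we obtain
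$$
\lambda_t(z)\ge\mathcal E_t(g^*)+\int_0^cU_t'(u)\int_{-u}^u(g^{*2}-g^2)\,dx\,du .
$$
Both terms are nonnegative, the second by (9). If the first vanishes, $g^*$ is a multiple of $g_0$, so $\{g\ne0\}$ has measure $\pi$. If the second vanishes, then $\int_Dg^2=1$, so $g$ vanishes outside $D\cap(D-z)$, a set of measure less than $\pi$. These cannot both occur, so $\lambda_t(z)>0$.

Finally, $\lambda_t(z)$ is continuous in $(t,z)$, since the translated potential is continuous in supremum norm. It does not depend on $z$ for $|z|\ge\pi$.

**Step 4: contraction.** Let $Q^z_\tau$ be the semigroup of Brownian motion killed outside $D-z$, with values extended by zero. We claim that, for $f\in L^2(\mathbb R)$ and $0<t<t+\tau<T$,
$$
\big\|e^{\Phi_{t+\tau}}Q_\tau^zf\big\|_2\le\exp\Big\{-\int_t^{t+\tau}\lambda_s(z)\,ds\Big\}\,\big\|e^{\Phi_t}f\big\|_2 .\tag{10}
$$
For $s>t$, put $g_s=e^{\Phi_s}Q^z_{s-t}f\in H_0^1(D-z)$. Integration by parts gives
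$$
\frac12\frac d{ds}\|g_s\|_2^2=\int\dot\Phi_sg_s^2-\frac12\int(g_s'-\Phi_s'g_s)(g_s'+\Phi_s'g_s)=-\mathcal E_s(g_s)\le-\lambda_s(z)\|g_s\|_2^2 .
$$
As $s\downarrow t$, $g_s\to e^{\Phi_t}f\,\mathbf 1_{D-z}$ in $L^2$. This proves (10).

**Step 5: advancing one bridge at a time.** Put $\beta_j(t)=\sqrt{T_j}B_j(t/T_j)$ and $t_j(y)=T_jH_j(y)$, so that $\mathbb X(y)=\sum_j\beta_j(t_j(y))$. Fix $0<\varepsilon<\min_jT_j/2$ and clip each clock $t_j$ to $[\varepsilon,T_j-\varepsilon]$.

By continuity of the $H_j$, there is a finite grid of thresholds along which every clipped clock runs from $\varepsilon$ to $T_j-\varepsilon$ in increments of at most $\varepsilon$. Between successive thresholds, advance the clocks one after another. This produces a staircase path in $\prod_j[\varepsilon,T_j-\varepsilon]$. Its $i$th move, for $i=1,\dots,N$, advances clock $j_i$ by $\tau_i>0$.

Let $A_\varepsilon$ be the event that

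- $\sum_j\beta_j(s_j)\in D$ at every point $\mathbf s$ of the staircase, and
- each $\beta_j$ stays in $D$ on $[0,\varepsilon]$ and on $[T_j-\varepsilon,T_j]$.

Let $\mathcal Q_i$ act on $L^2(\mathbb R^k)$ by applying $Q^z_{\tau_i}$ in the variable $x_{j_i}$, with $z=\sum_{j\ne j_i}x_j$. Put $\Psi(x)=\prod_j\psi_\varepsilon(x_j)$. The Markov property of independent Brownian motions, conditioned to end at zero, gives
$$
P(A_\varepsilon)=\frac{\langle\Psi,\mathcal Q_N\cdots\mathcal Q_1\Psi\rangle}{\prod_j\phi_{T_j}(0)} .\tag{11}
$$

Let $\Phi^j$ be the weight of Step 2 for $T=T_j$, and put $V_{\mathbf s}(x)=\exp\sum_j\Phi^j_{s_j}(x_j)$. Suppose move $i$ goes from $\mathbf s$ to $\mathbf s'$. Apply (10) for each value of the other variables and integrate over them. Since $\lambda\ge0$, this gives $\|V_{\mathbf s'}\mathcal Q_if\|_2\le\|V_{\mathbf s}f\|_2$.

If $V$ is the weight at the start of the staircase, the weight at its end is $1/V$. By Cauchy–Schwarz, the numerator of (11) is therefore at most
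$$
\|V\Psi\|_2\,\|V^{-1}\mathcal Q_N\cdots\mathcal Q_1\Psi\|_2\le\|V\Psi\|_2^2=\prod_j\int_D\psi_\varepsilon\psi_{T_j-\varepsilon}=\prod_j\psi_{T_j}(0).
$$
Thus $P(A_\varepsilon)\le\prod_jK(c/\sqrt{T_j})$.

Every point of the staircase is within $2\varepsilon$, coordinatewise, of some $(t_j(y))_j$. The bridges are uniformly continuous and vanish at their endpoints. So on $\{\|\mathbb X\|<c\}$, the event $A_\varepsilon$ occurs for all small $\varepsilon$. Fatou's lemma and (F3) now give (2).

**Step 6: equality.** If the $J_j$ are disjoint, at most one summand is nonzero at any $y$. Then $\|\mathbb X\|=\max_j\sqrt{T_j}\|B_j\|$, and equality holds.

Otherwise, relabel so that $J_1\cap J_2\ne\emptyset$ and $\inf J_1\le\inf J_2$. The distribution $H_2$ gives positive mass to $J_1\cap J_2$, so this interval contains a point $y_*$ of its support. The continuous process $\Gamma(y)=\sum_{j\ne2}\beta_j(t_j(y))$ is almost surely nonzero at $y_*$. Hence, for some $\kappa>0$, the window $[y_*-\kappa,y_*+\kappa]$ lies in $J_2$ and the event
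$$
A=\{\|\mathbb X\|<c,\ |\Gamma|>\kappa\text{ throughout the window}\}
$$
has positive probability. Put $t_\pm=t_2(y_*\pm\kappa)$, so that $0<t_-<t_+<T_2$. By Step 3 with $T=T_2$,
$$
\lambda_*=\inf\{\lambda_t(z):t_-\le t\le t_+,\ |z|\ge\kappa\}>0 .
$$

Repeat Step 5 with $y_*\pm\kappa$ in the grid and $\varepsilon<\min(t_-,T_2-t_+)$. For each move of clock 2 inside the window, multiply $\mathcal Q_i$ by $\exp(\lambda_*\tau_i\mathbf 1\{|z|\ge\kappa\})$. By (10), the modified operators are still contractions. Consequently,
$$
\mathbb E\big[\mathbf 1_{A_\varepsilon}e^{\lambda_*\sigma_\varepsilon}\big]\le\prod_jK(c/\sqrt{T_j}),
$$
where $\sigma_\varepsilon$ is the total duration of those moves for which the sum of the other bridges has absolute value at least $\kappa$. On $A$ we have $\sigma_\varepsilon=t_+-t_-$ for all small $\varepsilon$. Fatou's lemma gives
$$
P(\|\mathbb X\|<c)+\big(e^{\lambda_*(t_+-t_-)}-1\big)P(A)\le\prod_jK(c/\sqrt{T_j}).
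$$
With (F3), this makes (2) strict. ∎

### A.3 Optimizing the judge and the labeling rule

We prove Theorems 2 and 3.

**Step 1: concavity.** Put $\Lambda(T)=\log K(c/\sqrt T)$ and $\Lambda(0)=0$. This function is continuous and strictly decreasing. We show that it is strictly concave, taking $c=\pi/2$ by scaling.

By (5), $-\Lambda$ is a series with positive coefficients in functions $e^{-\xi/T}$ with $\xi\ge\pi^2/2$. Each has positive second derivative for $T<\xi/2$. Hence $\Lambda''<0$ on $(0,1]$.

By (4),
$$
\Lambda(T)=\text{const}+\tfrac12\log T-\tfrac T2+\log\sum_{n\ge1\text{ odd}}e^{-(n^2-1)T/2}.
$$
The second derivative of the last term is a variance, so it is at most the corresponding second moment. The numbers $(n^2-1)/2$ are distinct multiples of four, and the sum is at least one. Since $u^2e^{-u}$ decreases for $u\ge2$, for $T\ge1$ we get
$$
T^2\Lambda''(T)\le-\tfrac12+\sum_{n\ge1}(4nT)^2e^{-4nT}\le-\tfrac12+16\sum_{n\ge1}n^2e^{-4n}<-\tfrac12+0.32<0 .
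$$

**Step 2: a common form.** Call $\mathbb X=\sum_j\sqrt{T_j}\,B_j\circ H_j$ a *$k$-system with mixture $F$* if it has at most $k$ terms and there are positive probability vectors $(p_j)$ and $(m_j)$ with $F=\sum_jp_jH_j$ and $T_j\ge p_j^2/m_j$. Then
$$
T_j\ge2p_j-m_j,\qquad\text{so}\qquad\sum_jT_j\ge1.\tag{12}
$$
The sum equals one only if $T_j=p_j=m_j$ for all $j$.

If $F$ is continuous, so is each $H_j$. Pad $(T_j)$ with zeros to length $k$. Theorem 1, Jensen's inequality and (12) give
$$
\log P(\|\mathbb X\|\le c)\le\sum_j\Lambda(T_j)\le k\Lambda\Big(\frac1k\sum_jT_j\Big)\le\log K(c\sqrt k)^k .\tag{13}
$$
Equality throughout holds exactly when $T_j=p_j=m_j=1/k$ for all $j$ and the $J_j$ are disjoint. Given equal weights, disjointness says that the $H_j$ are the quantile bins of $F$. Conversely, quantile bins are mutually singular and so force $p_j=1/k$. By (F3), $q(\mathbb X)^2\ge\gamma_k$, with the same equality case.

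**Step 3: lower bounds.** The process $\mathbb L_w$ is a $k$-system with mixture $F_w$. Together with Lemma 1, this proves Theorem 2.

The process $\mathbb L/2$ is a $2k$-system with weights $p_{wj}/2$, shares $m_{wj}$, and mixture $\bar F$. This proves part 1 of Theorem 3.

With shared levels, the two bridges with the same clock merge into one. Then $\mathbb L/2$ is a $k$-system with mixture $\bar F$ and
$$
p_j=\tfrac12(p_{0j}+p_{1j}),\qquad m_j=m_{0j}+m_{1j},\qquad T_j=\sum_w\frac{p_{wj}^2}{4m_{wj}}\ge\frac{p_j^2}{m_j}.
$$
The last inequality is Cauchy–Schwarz. By its equality case, $T_j=p_j=m_j$ is equivalent to $m_{wj}=p_{wj}/2$ for both arms. This proves part 2.

**Step 4: attainment.** In part 3, $m_{wj}=p_{wj}/2$ and $p_{0j}+p_{1j}=2/k$. The mixture $\bar H_j=\sum_w(kp_{wj}/2)H_{wj}$ is the $j$th quantile bin of $\bar F$. By (F2),
$$
\operatorname{Cov}\mathbb L=\sum_{w,j}2p_{wj}\Sigma_{H_{wj}}\preceq\frac4k\sum_j\Sigma_{\bar H_j}.
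$$
By (F1) and the equality case of Theorem 1, $P(\|\mathbb L\|\le2c)\ge K(c\sqrt k)^k$. This proves part 3.

That judge is arm-blind, so parts 1 and 3 and Lemma 1 give the two bounds in part 4. If $F_0=F_1$, any arm-blind judge satisfies $(S,Y)\perp W$. Its levels are then shared, and part 2 shows that the upper bound is an equality.

If $\{0<F_0<1\}$ and $\{0<F_1<1\}$ are disjoint, $W$ is almost surely a function of $Y$. The judge $S=\lceil kF_W(Y)\rceil$ is then arm-blind. With $\rho\propto1/\pi_W$, the $2k$-system $\mathbb L/2$ meets the equality conditions in (13), and Lemma 1 shows that the lower bound is an equality. ∎

### A.4 Staggered cutpoints and small atoms

**Proof of Proposition 2.** Work on the scale $u=F(y)$ and put $v=1/(k-\frac12)$. Arm 0 is cut at the even multiples of $v/2$ and arm 1 at the odd multiples. Since $m_{wj}=p_{wj}/2$, a bin $[a,b]$ contributes variance $2(u-a)(b-u)/(b-a)$ to $\mathbb L$ at $u\in[a,b]$. Extending the two half-length end bins to full length only increases these contributions. With $x=u\bmod(v/2)$,
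$$
\operatorname{Var}\mathbb L(u)\le\frac2v\Big\{x(v-x)+\Big(\frac v2+x\Big)\Big(\frac v2-x\Big)\Big\}\le\frac{3v}4 .
$$

For an integer $L\ge1$, take the grid of mesh $v/(2L)$. It contains all cutpoints and has fewer than $2kL$ intervals. On each interval, $\mathbb L$ is the linear interpolation of its endpoint values plus a Brownian bridge of duration $2v/L$.

Put $\ell=\log(8kL/\alpha)$. Each interior grid value exceeds $\sqrt{3v\ell/2}$ in absolute value with probability at most $2e^{-\ell}$. Since $1-K(x)\le2e^{-2x^2}$, each small bridge has norm above $\sqrt{v\ell/L}$ with probability at most $2e^{-\ell}$. A union bound gives
$$
\mathcal C^0\le v\ell\big(\sqrt{3/2}+L^{-1/2}\big)^2 .
$$
Divide by $4\gamma_k\sim2(\log k)/k$, let $k\to\infty$, and then let $L\to\infty$. ∎

**Proof of Proposition 3.** By Lemma 1 and the representations in Step 3 of Appendix A.3, it suffices to bound $P(\|\mathbb X\|\le c)$ for a $k$-system whose mixture $F$ has atoms $\delta_i\le\delta$ at points $y_i$.

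Replace $T_j$ by $T_j'=\min(T_j,2p_j)$ and call the resulting process $\mathbb X'$. By (F1), this can only increase the probability. By (12), $T_j'\ge2p_j-m_j$, so $\sum_jT_j'\ge1$.

Next spread each atom uniformly over its interval $[F(y_i-),F(y_i)]$. This gives continuous CDFs $\widetilde H_j$ on $[0,1]$ that are linear on those intervals and satisfy $\widetilde H_j\circ F=H_j$. Put $\widetilde{\mathbb X}=\sum_j\sqrt{T_j'}\,B_j\circ\widetilde H_j$. Outside the interiors of the atom intervals, the supremum of $|\widetilde{\mathbb X}|$ is $\|\mathbb X'\|$.

On the $i$th interval, $\widetilde{\mathbb X}$ is its linear interpolation plus a Brownian bridge of duration
$$
\sum_jT_j'\{H_j(y_i)-H_j(y_i-)\}\le2\delta_i .
$$
The probability that any of these bridges has norm above $\eta$ is at most
$$
\sum_i2e^{-\eta^2/\delta_i}=\sum_i2\delta^{2\delta/\delta_i}\le\sum_i2\delta\,\delta_i\le2\delta,
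$$
because $\delta^{2x}\le\delta^2/x$ for $x\ge1$ and $\delta<1/2$. Hence
$$
P(\|\mathbb X'\|\le c)\le P(\|\widetilde{\mathbb X}\|\le c+\eta)+2\delta .
$$
The inequalities in (13) use only continuity of the clocks and a total duration of at least one. They therefore bound the last probability by $K(\sqrt k(c+\eta))^k$. ∎
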